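\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title{Worst-Case Rates of Proximal Majorization-Minimization\\ for $\ell_p$-$\ell_{1-2}$ Sparse Signal Recovery Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_p$-$\ell_{1-2}$ model of Ding, Zhang, Li and Xiao adapts the norm of the data fidelity term to the noise, and is solved by an inexact proximal majorization-minimization algorithm whose outer iteration comes with no rate. We show that the best possible rate depends on the arithmetic of $p$. Assume that the objective is coercive. For $p=1$ and $p=\infty$, the iterates are eventually constant. For $p=2$, the objective values approach their limit at the rate $O(k^{-2})$, the iterates converge at the rate $O(k^{-1/2})$ whenever their limit has a smaller objective value than the zero vector, and both rates are attained. No other $p$ admits a rate $O(k^{-1-2\alpha})$ for the objective values with $\alpha>0$ independent of the problem size. With $n\ge2$ unknowns and any number of measurements, the best $\alpha$ is $p^{-\Theta(n)}$ for integers $p\ge4$, lies between $2^{-O(n)}$ and $2^{-\Omega(\sqrt n)}$ for $p=3$, and is zero for every non-integer $p>1$. The lower bounds hold for the algorithm's own initial point and for all admissible errors, on instances where it converges to the unique global minimizer.
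\end{abstract}

\section{Introduction}\label{intro}

Compressive sensing looks for a sparse vector $x\in\R^n$ that explains noisy linear measurements $b\approx Ax$, where $A\in\R^{m\times n}$. When the columns of $A$ are strongly correlated, a popular model is that of Yin et al.\ \cite{YLHX},
\begin{equation}\label{ls}
\min_{x\in\R^n}\ \tfrac12\|Ax-b\|_2^2+\lambda(\|x\|_1-\|x\|_2).
\end{equation}
To accommodate several types of noise, Ding, Zhang, Li and Xiao \cite{DZLX} replaced the squared loss by a norm and proposed the $\ell_p$-$\ell_{1-2}$ problem
\begin{equation}\label{lp}
\min_{x\in\R^n}\ f(x):=\|Ax-b\|_p+\lambda(\|x\|_1-\beta\|x\|_2),\qquad p\ge1 .
\end{equation}
Following Tang et al.\ \cite{TWST}, they solve it by a proximal majorization-minimization (PMM) algorithm. Each step linearizes the concave term, adds two proximal terms whose weights decrease geometrically, and solves the resulting convex problem inexactly by a semismooth Newton method. The algorithm is implemented for $p=1,2,\infty$, but its outer iteration makes sense for every $p$. The fast local rate in \cite{DZLX} concerns the inner Newton method. For the outer iteration, \cite[Theorem 3.2]{DZLX} is a statement about limit points and gives no rate. How far can this statement be improved, and how does the answer depend on $p$?

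To answer this question, let $\alpha(p,n)$ be the supremum of all $\alpha\ge0$ such that
\[
f(x^k)-\lim_{j\to\infty}f(x^j)=O(k^{-1-2\alpha})
\]
for every run of PMM on every coercive instance of \eqref{lp} with $\lambda,\beta>0$ and $n$ unknowns. The number $m$ of measurements is arbitrary, and the implied constant may depend on the run. For $n\ge2$ we prove the following.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
\hline
Data fidelity & Worst-case behavior of PMM\\
\hline
$p=1$ or $p=\infty$ & finite termination\\
$p=2$ & $\alpha(2,n)=1/2$\\
$p=3$ (and $n\ge4$) & $9^{-3n-7}\le\alpha(3,n)\le(2^{\lfloor\sqrt n\rfloor}-2)^{-1}$\\
integer $p\ge4$ & $(3p)^{-3n-7}\le\alpha(p,n)\le(4\lfloor p/2\rfloor^{n-1}-2)^{-1}$\\
non-integer $p>1$ & $\alpha(p,n)=0$\\
\hline
\end{tabular}
\end{center}
The iterates always converge to a point $\bar x$. Among the runs with $f(\bar x)<f(0)$, the same table describes the best exponent in $\|x^k-\bar x\|_2=O(k^{-\alpha})$. Thus the three values of $p$ that were selected in \cite{DZLX} for their proximal mappings are exactly the values that admit a positive exponent independent of the problem size.

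Rates for nonconvex descent methods are usually derived from the Kurdyka--{\L}ojasiewicz (KL) inequality, as in Attouch and Bolte \cite{AB}. For \eqref{ls}, this approach gives convergence of the whole sequence for several algorithms, without an explicit exponent \cite{WCP,WDY}. Li et al.\ \cite{LMY} obtained the KL exponent $1/2$ under a second-order condition, and Yu et al.\ \cite{YLP} listed the exponent of \eqref{ls} as unknown. For quadratic functions on a sphere, the KL exponent $3/4$ is due to Gao et al.\ \cite{GLCY}. Chen et al.\ \cite{CPQ} recently extended it to piecewise linear-quadratic functions, and other quadrics are studied in \cite{GTRS}. The loss in \eqref{lp} is not piecewise linear-quadratic when $1<p<\infty$, and we know of no earlier worst-case rate or lower bound for PMM on this model.

Our main contribution is the family of lower bounds. We show that a polynomial with a very flat minimum on the unit sphere can be reproduced inside \eqref{lp}. Its degree may be as large as $p$ when $p$ is an integer, and is unrestricted otherwise. We then arrange the data so that the initial point prescribed in \cite{DZLX} leads into the flat valley, which no admissible error can leave. Our second contribution is the upper bounds. For $p=2$ they rest on a change of variables that turns \eqref{lp}, near a fixed level, into a quadratic function on the sphere. Since the proximal weights vanish, the usual sufficient decrease condition is not available, and we treat the direction and the length of $x^k$ separately. The result for $p=1,\infty$ adapts the classical argument for polyhedral difference-of-convex programs \cite{PL}.

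Section \ref{preli} fixes the notation and quotes the results that we use. Section \ref{upper} recalls the algorithm and proves the upper bounds. Section \ref{lower} constructs the slow instances, and Section \ref{con} lists what remains open.

\section{Preliminaries}\label{preli}

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\Sp$ for the unit sphere, and $\one$ for the vector of ones. The letter $C$ denotes positive constants that may change from line to line, and $\phi\asymp\psi$ means $\psi/C\le\phi\le C\psi$. Put
\[
\gamma:=\lambda\beta,\qquad g(x):=\|Ax-b\|_p+\lambda\|x\|_1,\qquad\text{so that}\qquad f=g-\gamma\|\cdot\| .
\]
For $x\ne0$, the Clarke subdifferential of $f$ is $\partial f(x)=\partial g(x)-\gamma x/\|x\|$. A point $\bar x$ is \emph{critical} if $\gamma\bar v\in\partial g(\bar x)$ for some subgradient $\bar v$ of $\|\cdot\|$ at $\bar x$. A nonzero critical point is d-stationary, that is, all directional derivatives of $f$ there are nonnegative.

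\begin{assumption}\label{assu}
We have $\lambda,\beta>0$, and $f(x)\to\infty$ as $\|x\|\to\infty$.
\end{assumption}

Let $f_\infty(x):=\|Ax\|_p+\lambda\|x\|_1-\gamma\|x\|$. Since $|f-f_\infty|\le\|b\|_p$, coercivity is equivalent to $f_\infty(x)>0$ for all $x\neq0$. It holds if $\beta<1$, and also if $\beta=1$ and $A$ has no zero column. It implies
\begin{equation}\label{level}
|f(x)|<\|b\|_p\qquad\text{whenever } f(x)<f(0)=\|b\|_p .
\end{equation}

\begin{definition}
A locally Lipschitz function $\phi$ has KL exponent $\theta\in(0,1)$ at $\bar x$ if $(\phi(x)-\phi(\bar x))^{\theta}\le C\|\zeta\|$ for all $x$ near $\bar x$ with $\phi(x)>\phi(\bar x)$ and all $\zeta\in\partial\phi(x)$. For a smooth function on $\Sp$, the tangential gradient takes the place of $\zeta$.
\end{definition}

\begin{theorem}\label{known}
The following statements hold at every point.\\
(a) (\cite[Theorem 14]{BDLS} and \cite{Miller}) A locally Lipschitz function that is definable in the real field with the power functions $t\mapsto t^q$, $q\in\R$, has some KL exponent $\theta<1$. This applies to $f$.\\
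(b) (\cite{DK}) A polynomial of degree at most $d\ge2$ in at most $l$ variables has KL exponent $1-1/(d(3d-3)^{l-1})$.\\
(c) (\cite{GLCY}; see also \cite[Theorem 3.1]{CPQ}) The restriction to $\Sp$ of a polynomial of degree at most two has KL exponent $3/4$.
\end{theorem}

Let $\phi\ge0$ be real analytic near an isolated zero $\bar\xi$, and suppose that $\nabla^2\phi(\bar\xi)$ has a one-dimensional kernel. By the splitting lemma \cite{AGV}, there are analytic coordinates $(t,z)\in\R\times\R^{n-1}$ centered at $\bar\xi$ in which $\phi=t^M+\|z\|^2$, with $M\ge4$ even. We call $\bar\xi$ a \emph{corank-one zero of order $M$}. The normal form shows that, near $\bar\xi$,
\begin{equation}\label{normal}
\|\xi-\bar\xi\|^M\le C\phi(\xi),\qquad
\phi(\xi)\le C\big(\|\nabla\phi(\xi)\|^2+\|\xi-\bar\xi\|^M\big),\qquad
\phi(\xi)^{1-1/M}\le C\|\nabla\phi(\xi)\|,
\end{equation}
and that $M$ is the least exponent for which the first inequality holds. Consequently, an analytic function $\tilde\phi\asymp\phi$ has a corank-one zero of the same order at $\bar\xi$, and its Hessian has the same kernel.

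\section{Upper bounds}\label{upper}

\subsection{Proximal majorization-minimization algorithm}

The algorithm of \cite{DZLX}, with its termination test removed, reads as follows.

\begin{framed}
\noindent{\bf Algorithm PMM}
\vskip 1mm \hrule \vskip 1mm
\begin{itemize}
\item[Step 0.] Choose $\sigma_0,\tau_0>0$ and $\rho\in(0,1)$. Put $\sigma_k:=\rho^k\sigma_0$ and $\tau_k:=\rho^k\tau_0$.
\item[Step 1.] Let $x^0:=\argmin_x\{g(x)+\frac{\sigma_0}2\|x\|^2+\frac{\tau_0}2\|Ax-b\|^2\}$.
\item[Step 2.] For $k=0,1,\dots$, let $v^k:=x^k/\|x^k\|$, or $v^k:=0$ if $x^k=0$. Find $x^{k+1}$ and $\delta^k$ such that
\[
x^{k+1}=\argmin_x\Big\{g(x)-\gamma\ip{v^k}{x}+\frac{\sigma_k}2\|x-x^k\|^2+\frac{\tau_k}2\|A(x-x^k)\|^2+\ip{\delta^k}{x-x^k}\Big\}
\]
and, with $d^k:=x^{k+1}-x^k$,
\begin{equation}\label{stop}
\|\delta^k\|\le\frac{\sigma_k}4\|d^k\|+\frac{\tau_k\|Ad^k\|^2}{2\|d^k\|}.
\end{equation}
The right-hand side is read as $0$ when $d^k=0$.
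\end{itemize}
\end{framed}

A \emph{run} is any sequence $\{x^k\}$ produced in this way. The results of this section do not use Step 1, so they hold for any $x^0$. Put $r_k:=\|x^k\|$ and $e^k:=\sigma_kd^k+\tau_kA^\top Ad^k+\delta^k$. The optimality condition in Step 2 and \eqref{stop} give
\begin{equation}\label{basic}
\gamma v^k-e^k\in\partial g(x^{k+1}),\qquad
\ip{e^k}{d^k}\ge\tfrac34\sigma_k\|d^k\|^2,\qquad
\|e^k\|\le\kappa\sigma_k\|d^k\|,
\end{equation}
where $\kappa:=\frac54+\frac32\|A\|^2\tau_0/\sigma_0$. We shall use Step 2 only through \eqref{basic}.

\begin{lemma}\label{descent}
Every run satisfies
\begin{align}
f(x^k)-f(x^{k+1})&\ge\tfrac34\sigma_k\|d^k\|^2+\tfrac\gamma2r_{k+1}\|v^{k+1}-v^k\|^2,\label{des1}\\
f(0)-f(x^{k+1})&\ge\ip{e^k}{x^{k+1}}+\tfrac\gamma2r_{k+1}\|v^{k+1}-v^k\|^2.\label{des2}
\end{align}
If $r_{k+1}\ge\underline r>0$, then $\zeta^{k+1}:=\gamma(v^k-v^{k+1})-e^k$ belongs to $\partial f(x^{k+1})$, and
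\begin{equation}\label{des3}
\|v^{k+1}-v^k\|^2+\|\zeta^{k+1}\|^2\le C\big(f(x^k)-f(x^{k+1})\big),
\end{equation}
where $C$ depends only on $\gamma$, $\underline r$ and upper bounds for $\kappa$ and $\sigma_0$.
\end{lemma}
\begin{proof}
Let $x$ be $x^k$ or $0$, so that $\ip{v^k}{x}=\|x\|$. The subgradient inequality for $g$ at $x^{k+1}$ gives
\[
f(x)-f(x^{k+1})\ge\ip{e^k}{x^{k+1}-x}+\gamma r_{k+1}\big(1-\ip{v^k}{v^{k+1}}\big).
\]
As $v^k$ and $v^{k+1}$ have norm at most one, $1-\ip{v^k}{v^{k+1}}\ge\frac12\|v^{k+1}-v^k\|^2$. This proves \eqref{des1} and \eqref{des2}. Inequality \eqref{des3} follows from \eqref{des1} and $\|e^k\|^2\le\kappa^2\sigma_0\,\sigma_k\|d^k\|^2$.
\end{proof}

Under Assumption \ref{assu}, \eqref{des1} shows that the run is bounded and that $f(x^k)$ decreases to a limit $f^*$. Hence $\|e^k\|=O(\rho^k)$, and \eqref{des2} gives $f^*\le f(0)$.

\begin{remark}
We do not rely on \cite[Theorem 3.2]{DZLX}. Its descent inequality controls $\sigma_k\|d^k\|^2$, which does not by itself give $d^k\to0$ when $\sigma_k\to0$. Also, a zero limit need not be d-stationary: for $m=n=1$, $A=b=\beta=\tau_0=1$ and $\lambda=3$, the sequence $x^k\equiv0$ is a run, while $f(x)=|x-1|$.
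\end{remark}

\subsection{KL exponents}

\begin{lemma}\label{KL}
Suppose that Assumption \ref{assu} holds and $f(\bar x)<f(0)$. Then $f$ has KL exponent $1-1/M$ at $\bar x$, where $M=4$ if $p=2$, and $M=(p+1)(3p)^{3n+5}$ if $p\ge3$ is an integer.
\end{lemma}
\begin{proof}
Suppose not, and put $\bar f:=f(\bar x)$. Then there is a sequence of points $x\to\bar x$ with subgradients $\zeta\in\partial f(x)$ such that
\begin{equation}\label{contra}
\Delta:=f(x)-\bar f>0,\qquad\|\zeta\|=o(\Delta^{1-1/M}).
\end{equation}
We omit the index of this sequence. Passing to a subsequence, we fix the sign patterns of $x$ and of $y:=Ax-b$. Delete the coordinates outside the support of $x$, and change the signs of rows and columns so that $x>0$ and $y\ge0$. This preserves \eqref{contra}. With $c:=\lambda\one$, $r:=\|x\|$ and $v:=x/r$, we now have
\[
f(x)=\|y\|_p+\ip cx-\gamma r,\qquad \zeta=A^\top u+c-\gamma v,\qquad u\in\partial\|\cdot\|_p(y).
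\]
We may assume that $u\to\bar u$, and we denote the other limits by bars as well. Then $A^\top\bar u+c=\gamma\bar v$ and $\ip{\bar u}{\bar y}=\|\bar y\|_p$. Eliminating $c$ gives
\begin{equation}\label{gap}
\Delta=\|y\|_p-\ip{\bar u}{y}-\frac{\gamma r}2\|v-\bar v\|^2,\qquad
\zeta=A^\top(u-\bar u)-\gamma(v-\bar v).
\end{equation}
In particular, $\Delta>0$ forces $s:=\|y\|_p>0$.

\emph{Case 1: $p=2$ and $\bar y=0$.} Here $u=y/s$ and $\bar u$ are unit vectors in the range of $A$, and $2\Delta=s\|u-\bar u\|^2-\gamma r\|v-\bar v\|^2$. Since $\Delta>0$ and $s\to0$, we get $\|v-\bar v\|=o(\|u-\bar u\|)$. As $A^\top$ is injective on the range of $A$, \eqref{gap} yields $\Delta^{1/2}\le\|u-\bar u\|\le C\|\zeta\|$ eventually. This contradicts \eqref{contra}.

\emph{Case 2: $p=2$ and $\bar y\ne0$.} Use the coordinates $(v,t)\in\Sp\times\R$ with $t:=1/r$, and consider the quadratic polynomial
\[
Q(v,t):=\|Av-tb\|^2-\big(\gamma+t\bar f-\ip cv\big)^2 .
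\]
It factors as $Q=U\cdot(s+\ip cx-\gamma r-\bar f)$, where $U:=t^2(s-\ip cx+\gamma r+\bar f)$ is smooth near $\bar x$ and equals $2\bar t^{\,2}\|\bar y\|>0$ at $\bar x$. Along our sequence, therefore, $Q\asymp\Delta$, and the gradient of $Q$ on $\Sp\times\R$ is $O(\|\zeta\|+\Delta)=o(\Delta^{3/4})$.

The coefficient of $t^2$ in $Q$ is $\|b\|^2-\bar f^2$, which is positive by \eqref{level}. Completing the square,
\[
Q(v,t)=(\|b\|^2-\bar f^2)\,(t-\ell(v))^2+Q_0(v),
\]
with $\ell$ affine and $Q_0$ of degree at most two. The derivative in $t$ shows that $t-\ell(v)=o(\Delta^{3/4})$. Hence $Q_0(v)\asymp\Delta$, $Q_0(\bar v)=0$, and the tangential gradient of $Q_0$ at $v$ is $o(\Delta^{3/4})$. This contradicts Theorem \ref{known}(c).

\emph{Case 3: $p\ge3$ is an integer.} Let $V$ be the span of $b$ and the columns of $A$, and let $\Pi_V$ be the orthogonal projection onto $V$. For $z,w\in V$ and real $s,r,\mu,\nu$, define
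\[
\mathcal L(x,z,w,s,r,\mu,\nu):=s+\ip cx-\gamma r+\ip{w}{Ax-b-sz}+\mu\Big(\sum_iz_i^p-1\Big)+\nu(r^2-\|x\|^2).
\]
This is a polynomial of degree at most $p+1$ in at most $3n+6$ variables. Evaluate it along our sequence, with $s$ and $r$ as above and
\[
z=y/s,\qquad w=\Pi_Vu,\qquad\mu=s/p,\qquad\nu=\gamma/(2r).
\]
Since $u_i=z_i^{p-1}$, we find $\mathcal L=f(x)$ and $\nabla_x\mathcal L=\zeta$, and all other partial derivatives vanish. These points are bounded. At any of their cluster points $\mathcal L=\bar f$, so \eqref{contra} contradicts Theorem \ref{known}(b).
\end{proof}

\subsection{Convergence analysis}

\begin{theorem}\label{finite}
Let $p\in\{1,\infty\}$, and suppose that Assumption \ref{assu} holds. Then every run is eventually constant, and its final value is a critical point.
\end{theorem}
\begin{proof}
The function $g$ is polyhedral, so $\partial g$ takes only finitely many values. Choose an infinite index set along which $\partial g(x^{k+1})$ is a fixed closed set, $x^k\to\bar x$ and $v^k\to\bar v$. Then $\|\bar v\|\le1$ and $\ip{\bar v}{\bar x}=\|\bar x\|$. Since $e^k\to0$, \eqref{basic} shows that $\gamma\bar v\in\partial g(x^{k+1})$ for every $k$ in this index set. For such $k$,
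\[
f(x^{k+1})\le g(x^{k+1})-\gamma\ip{\bar v}{x^{k+1}}\le g(\bar x)-\gamma\ip{\bar v}{\bar x}=f(\bar x)=f^* .
\]
So the limit value is reached. By \eqref{des1}, all later steps vanish, and then \eqref{basic} gives criticality.
\end{proof}

\begin{theorem}\label{rates}
Let $1<p<\infty$, and suppose that Assumption \ref{assu} holds. Then every run converges to a critical point $\bar x$ with $f(\bar x)\le f(0)$.\\
(a) If $f(\bar x)=f(0)$, then $f(x^k)-f(\bar x)=O(\rho^k)$.\\
(b) If $f(\bar x)<f(0)$, then
\[
f(x^k)-f(\bar x)=O(k^{-1-2\alpha}),\qquad\|x^k-\bar x\|=O(k^{-\alpha}).
\]
Here $\alpha=1/2$ if $p=2$, and $\alpha=(3p)^{-3n-7}$ if $p\ge3$ is an integer. For other $p$, the exponent $\alpha$ is positive and may depend on the run.
\end{theorem}
\begin{proof}
Once convergence is known, criticality follows by passing to the limit in \eqref{basic}. Put $\Delta_k:=f(x^k)-f^*$. If some $\Delta_k$ vanishes, the run is eventually constant by \eqref{des1}. So assume that $\Delta_k>0$ for all $k$.

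(a) Suppose that $f^*=f(0)$. Then no iterate is zero, and \eqref{des2} gives
\[
\Delta_{k+1}\le\|e^k\|r_{k+1}=O(\rho^k),\qquad
\tfrac\gamma2\|v^{k+1}-v^k\|^2\le-\ip{e^k}{v^{k+1}}=O(\rho^k).
\]
Hence $\sum_k\|v^{k+1}-v^k\|<\infty$ and $\ip{e^k}{v^{k+1}}\le0$. Write $d^k=(r_{k+1}-r_k)v^{k+1}+r_k(v^{k+1}-v^k)$. If $r_{k+1}>r_k$, then \eqref{basic} gives
\[
\tfrac34\sigma_k\|d^k\|^2\le\ip{e^k}{d^k}\le\kappa\sigma_kr_k\|d^k\|\,\|v^{k+1}-v^k\|,
\]
so that $r_{k+1}-r_k\le\|d^k\|\le C\|v^{k+1}-v^k\|$. The positive increments of $\{r_k\}$ are therefore summable. Thus both $\{r_k\}$ and $\{v^k\}$ converge.

(b) Suppose that $f^*<f(0)$. The cluster points of the run form a compact set on which $f=f^*$. This set does not contain $0$, so \eqref{des3} holds for large $k$. Cover it by finitely many neighborhoods on which a KL inequality holds. We obtain $M>2$ such that
\[
\Delta_{k+1}^{1+\nu}\le C(\Delta_k-\Delta_{k+1})\quad\text{for large }k,\qquad\nu:=1-2/M .
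\]
For integer $p$ the value of $M$ is that of Lemma \ref{KL}, and otherwise it comes from Theorem \ref{known}(a).

We solve this recurrence as in \cite{AB}. If $\Delta_{k+1}\le\Delta_k/2$, then $\Delta_{k+1}^{-\nu}-\Delta_k^{-\nu}\ge(2^\nu-1)\Delta_0^{-\nu}$. Otherwise, this difference is at least $\nu\Delta_k^{-1-\nu}(\Delta_k-\Delta_{k+1})\ge1/C$. So $\Delta_k=O(k^{-1/\nu})$. By \eqref{des3} and the Cauchy--Schwarz inequality, $\sum_{j=k}^{2k-1}\|v^{j+1}-v^j\|\le(Ck\Delta_k)^{1/2}$. Summing over dyadic blocks, we see that $v^k$ converges to some $\bar v\in\Sp$, and
\begin{equation}\label{dirrate}
\Delta_k=O(k^{-1-2/(M-2)}),\qquad\|v^k-\bar v\|=O(k^{-1/(M-2)}).
\end{equation}

It remains to control $r_k$. The function $r\mapsto f(rv^k)$ is convex on $[0,\infty)$, and $\ip{\zeta^k}{v^k}\to0$ is a subgradient of it at $r_k$. In the limit, $\varphi(r):=f(r\bar v)\ge f^*$ for all $r\ge0$. Let $\bar r>0$ be a cluster point of $\{r_k\}$, so that $\varphi(\bar r)=f^*$. Since $f$ is Lipschitz,
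\begin{equation}\label{radial}
\varphi(r_k)-\varphi(\bar r)\le\Delta_k+C\|v^k-\bar v\|=O(k^{-1/(M-2)}).
\end{equation}

If $A\bar v$ and $b$ are linearly dependent, then $\varphi$ is piecewise linear with at most one breakpoint. As $\varphi(0)>\varphi(\bar r)$ and $\varphi(r)\to\infty$, it has one negative and one positive slope. Thus $|r-\bar r|\le C(\varphi(r)-\varphi(\bar r))$, and \eqref{radial} finishes the proof.

Suppose that they are independent. Put $y_r:=rA\bar v-b$ and $\hat y_r:=y_r/\|y_r\|_p$, and let $\bar u$ be the gradient of $\|\cdot\|_p$ at $y_{\bar r}$. Put $q:=\max\{2,p\}$. Since $\varphi'(\bar r)=0$, for bounded $r$ we have
\[
\varphi(r)-\varphi(\bar r)=\|y_r\|_p\big(1-\ip{\bar u}{\hat y_r}\big)\ge\|y_r\|_p\big(2-\|\hat y_r+\hat y_{\bar r}\|_p\big)\ge\|\hat y_r-\hat y_{\bar r}\|^q/C\ge|r-\bar r|^q/C .
\]
The last two steps use the uniform convexity of $\ell_p$, which is of power type $q$ \cite{Hanner}, and the independence of $A\bar v$ and $b$. By \eqref{radial}, $|r_k-\bar r|=O(k^{-1/(qM)})$. For integers $p\ge3$ we have $qM\le(3p)^{3n+7}$. This proves the claim for $p\ne2$.

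For $p=2$, independence also gives $\varphi''(\bar r)>0$, and the radial derivative
\[
\frac{\partial}{\partial r}f(rv)=\frac{\ip{rAv-b}{Av}}{\|rAv-b\|}+\lambda\|v\|_1-\gamma
\]
is Lipschitz in $(r,v)$ near $(\bar r,\bar v)$. At $(r_k,v^k)$ it equals $\ip{\zeta^k}{v^k}=O(\Delta_{k-1}^{1/2})$. Using \eqref{dirrate} with $M=4$, we conclude that
\[
|r_k-\bar r|\le C|\varphi'(r_k)|\le C\big(\Delta_{k-1}^{1/2}+\|v^k-\bar v\|\big)=O(k^{-1/2}).\qedhere
\]
\end{proof}

\section{Lower bounds}\label{lower}

Throughout this section $1<p<\infty$, $n\ge2$, and $\B:=\{\xi\in\R^n:\|\xi\|\le2\}$. We first construct polynomials with flat minima on the sphere, then reproduce them by $\ell_p$-norms, and finally analyze the algorithm on the resulting instances.

\subsection{Polynomials with flat minima}

\begin{definition}
A polynomial $P$ on $\R^n$ is a \emph{seed of order $M$} if there is $K\ge0$ such that $P(\xi)+K(\|\xi\|-1)^2\ge0$ on $\B$, and the function
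\[
G(\xi):=P(\xi)+(K+1)(\|\xi\|-1)^2
\]
has exactly one zero $\bar v$ in $\B$, which is a corank-one zero of order $M$.
\end{definition}

For a seed, \eqref{normal} and compactness give
\begin{equation}\label{G}
(\|\xi\|-1)^2\le G(\xi),\qquad\|\xi-\bar v\|^M\le CG(\xi)\qquad(\xi\in\B).
\end{equation}
In particular $\bar v\in\Sp$, and the kernel of $\nabla^2G(\bar v)$ is tangent to $\Sp$.

The first seed below uses a chain of powers of the kind familiar from effective {\L}ojasiewicz inequalities \cite{Kollar}. The second encodes such a chain by a cubic, in the spirit of Nesterov's reduction of quartic to cubic optimization on a sphere \cite{Nesterov}.

\begin{lemma}\label{seeds}
(a) For each integer $l\ge1$, there is a seed of degree $2l$ and order at least $4l^{n-1}$.\\
(b) If $n\ge4$, there is a seed of degree $3$ and order at least $2^{\lfloor\sqrt n\rfloor}$.
\end{lemma}
\begin{proof}
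(a) Put $z_1:=1-\xi_1$, $z_i:=\xi_i$ for $1<i<n$, and $z_n:=0$. Take $K=0$ and
\[
P(\xi):=\sum_{i=1}^{n-1}(z_{i+1}-z_i^l)^2 .
\]
If $G(\xi)=0$, then $z_{n-1}=\dots=z_1=0$ and $\|\xi\|=1$, so $\xi=\bar v:=(1,0,\dots,0)$. As $G$ is a sum of squares, the kernel of $\nabla^2G(\bar v)$ is the common kernel of the differentials of $\|\xi\|-1$ and of the functions $z_{i+1}-z_i^l$. This is the last coordinate axis. For small $s>0$, let $z_i=s^{l^{i-1}}$ for $i<n$, and choose $\xi_n$ so that $\xi\in\Sp$. Then $\|\xi-\bar v\|^2=2s$ and $G(\xi)=s^{2l^{n-1}}$. So the order is at least $4l^{n-1}$.

(b) Let $d:=\lfloor\sqrt n\rfloor-1\ge1$. Write $\xi=(X,w)$, where $X=(X_{ij})_{0\le i,j\le d}$ is a symmetric matrix with the Frobenius norm, and $w$ collects the remaining $n-(d+1)(d+2)/2$ coordinates. With $X_{0,d+1}:=0$, take $K=5/2$ and
\[
P(\xi):=\tfrac32\|\xi\|^2-\tfrac12-\tr X^3+\Sigma(X),\qquad\Sigma(X):=\sum_{i=1}^d(X_{0,i+1}-X_{ii})^2 .
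\]
For $s=\|\xi\|$, the identity $s^3-\frac32s^2+\frac12=(s-1)^2(s+\frac12)$ gives
\[
G(\xi)=(s^3-\tr X^3)+(3-s)(s-1)^2+\Sigma(X).
\]
The first and third terms are nonnegative, so $G\ge(s-1)^2$ on $\B$, as required. At a zero we have $s=1$ and $\tr X^3=1$, so $w=0$ and $X=uu^\top$ for a unit vector $u$. Then $\Sigma(X)=0$ gives $u_d=\dots=u_1=0$. The only zero is therefore $\bar v=(E,0)$, where $E:=\operatorname{diag}(1,0,\dots,0)$.

A direction $(Y,w)$ lies in the kernel of $\nabla^2G(\bar v)$ exactly when all three terms are $o(t^2)$ at $\bar v+t(Y,w)$. For the second term this means $Y_{00}=0$. The first term is then
\[
\tfrac32t^2\Big(\sum_{i,j\ge1}Y_{ij}^2+\|w\|^2\Big)+O(t^3),
\]
so $w=0$ and $Y_{ij}=0$ for $i,j\ge1$. The third term now requires $Y_{0i}=0$ for $i\ge2$. Only $Y_{01}$ is free, and the kernel is one-dimensional. Finally, let $u=(1,t,t^2,t^4,\dots,t^{2^{d-1}})$ and $\xi=(uu^\top/\|u\|^2,0)$. Then $\|\xi-\bar v\|\asymp|t|$ and $G(\xi)=t^{2^{d+1}}/\|u\|^4$, so the order is at least $2^{d+1}$.
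\end{proof}

\subsection{Reproducing a seed by an $\ell_p$-norm}

Let $W:=\{\omega\in\R^n:\|\omega\|\le1/3\}$, and put $\Psi_\omega(\xi):=(1+\ip\omega\xi)^p$ for $\omega\in W$. These functions are positive and analytic for $\|\xi\|<3$. For a positive multiple $\pi_0$ of the Lebesgue measure on $W$, rotation invariance gives
\[
\Phi_0(\xi):=\int\Psi_\omega(\xi)\,d\pi_0(\omega)=h(\|\xi\|)^p,\qquad
h(s):=\Big(\int(1+s\omega_1)^p\,d\pi_0(\omega)\Big)^{1/p}.
\]
The function $h$ is even. With $Z:=1+s\omega_1$, the strict Cauchy--Schwarz inequality shows that
\[
h''=(p-1)h^{1-2p}\Big[\int Z^p\,d\pi_0\int Z^{p-2}\omega_1^2\,d\pi_0-\Big(\int Z^{p-1}\omega_1\,d\pi_0\Big)^2\Big]>0 .
\]
Hence $h'(1)>0$, and we fix the mass of $\pi_0$ so that $h'(1)=\gamma$. Put
\[
a:=h(1)-h'(1)=h(1)^{1-p}\int(1+\omega_1)^{p-1}\,d\pi_0>0 .
\]
The line $a+\gamma s$ is tangent to $h$ at $s=1$. Therefore
\begin{equation}\label{R}
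R(\xi):=\Phi_0(\xi)-(a+\gamma\|\xi\|)^p\asymp(\|\xi\|-1)^2\qquad(\xi\in\B).
\end{equation}

The function $R$ vanishes on the whole sphere. The next lemma perturbs it by a seed and replaces the integral by a finite sum. This is where the arithmetic of $p$ enters. A similar special role of even integers is classical in the isometric theory of $L^p$ \cite{Rudin}.

\begin{lemma}\label{realize}
Let $P$ be a seed of order $M$, and assume that $\deg P\le p$ if $p$ is an integer. For every $\eta>0$, there are $\omega^1,\dots,\omega^m\in W$ and $\mu_1,\dots,\mu_m>0$ such that $H:=(\sum_j\mu_j\Psi_{\omega^j})^{1/p}$ satisfies
\[
\phi(\xi):=H(\xi)-a-\gamma\|\xi\|\asymp G(\xi)\quad\text{on }\B,\qquad
\big\|H-h(\|\cdot\|)\big\|_{C^1(\B)}\le\eta .
\]
If $p$ is an integer, one can take $m\le\binom{n+p}p$.
\end{lemma}
\begin{proof}
Let $J$ map a function to its Taylor polynomial of degree $M-1$ at $\bar v$. By Taylor's theorem and \eqref{G}, every $E\in C^M(\B)$ with $JE=0$ satisfies
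\begin{equation}\label{taylor}
|E|\le C\|E\|_{C^M(\B)}\,G\quad\text{on }\B .
\end{equation}

Let $\mathcal W$ be the linear space of the functions $\int\psi(\omega)\Psi_\omega\,d\pi_0$, where $\psi$ is smooth and supported in the interior of $W$. For a multi-index $\nu$,
\[
\partial_\omega^\nu\Psi_\omega(\xi)\big|_{\omega=0}=p(p-1)\cdots(p-|\nu|+1)\,\xi^\nu .
\]
Take for $\psi$ the derivative $\partial^\nu$ of an approximate identity, and integrate by parts. This shows that the closure of $\mathcal W$ in $C^M(\B)$ contains $\xi^\nu$ whenever the coefficient above is nonzero.

If $p$ is an integer, then $\mathcal W$ is finite-dimensional, hence closed, and so $P\in\mathcal W$. If $p$ is not an integer, the closure contains all polynomials. Then $J$ maps $\mathcal W$ onto the polynomials of degree less than $M$, and so has a linear right inverse $T$ with values in $\mathcal W$. Choose $P_i\in\mathcal W$ with $P_i\to P$ in $C^M(\B)$. The functions $P_i+TJ(P-P_i)\in\mathcal W$ also converge to $P$, and $J$ maps them to $JP$. In both cases, \eqref{taylor} provides
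\[
\tilde P=\int\psi(\omega)\Psi_\omega\,d\pi_0\in\mathcal W\qquad\text{with}\qquad|\tilde P-P|\le G/2\quad\text{on }\B .
\]

Take $\varepsilon>0$ so small that $\pi:=(1+\varepsilon\psi)\pi_0$ is a positive measure and $R\ge\varepsilon(K+1)(\|\xi\|-1)^2$ on $\B$. By \eqref{G} and \eqref{R},
\begin{equation}\label{sandwich}
\varepsilon G/2\le R+\varepsilon\tilde P\le CG\quad\text{on }\B .
\end{equation}

By Carath\'eodory's theorem, for each integer $L\ge0$ there is a finitely supported positive measure $\pi^{(L)}$ on $W$ that agrees with $\pi$ on the polynomials in $\omega$ of degree at most $L$ and on the continuous map $\omega\mapsto J\Psi_\omega$. As $L\to\infty$, these measures converge weakly to $\pi$. The functions $\omega\mapsto\partial_\xi^\nu\Psi_\omega(\xi)$, with $|\nu|\le M$ and $\xi\in\B$, form a compact subset of $C(W)$. Hence $\Phi:=\int\Psi_\omega\,d\pi^{(L)}$ converges to $\Phi_0+\varepsilon\tilde P$ in $C^M(\B)$, and $J\Phi=J(\Phi_0+\varepsilon\tilde P)$. For large $L$, \eqref{taylor} bounds the difference by $\varepsilon G/4$. If $p$ is an integer, the difference vanishes as soon as the moments of degree at most $p$ agree, and $\binom{n+p}p$ points suffice for this.

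By \eqref{sandwich}, $\Phi-(a+\gamma\|\cdot\|)^p\asymp G$ on $\B$. Both terms on the left lie in a compact subset of $(0,\infty)$, so $H:=\Phi^{1/p}$ satisfies $\phi\asymp G$. The $C^1$ estimate holds if $\varepsilon$ is small and $L$ is large.
\end{proof}

\subsection{Slow convergence}

A degenerate minimizer does not by itself force slow convergence, because a run could approach it transversally to the valley. The next lemma shows that a single iterate inside the valley excludes this.

\begin{lemma}\label{trap}
Let $M>2$ and $C_1\ge1$. There is $\eta_0>0$ with the following property. Suppose that $t_k\in[0,2]$ and $\Delta_k\ge0$ satisfy, for all $k\ge1$,
\begin{equation}\label{three}
(t_{k+1}-t_k)^2\le C_1(\Delta_k-\Delta_{k+1}),\qquad
\Delta_{k+1}\le C_1(\Delta_k-\Delta_{k+1}+t_{k+1}^M),\qquad
t_k^M\le C_1\Delta_k .
\end{equation}
If $t_1>0$ and $\Delta_1\le\eta_0t_1^2$, then there is $C$ such that $t_k\ge k^{-1/(M-2)}/C$ for all $k\ge1$.
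\end{lemma}
\begin{proof}
With $q:=C_1/(1+C_1)$, the second inequality gives $\Delta_{k+1}\le q\Delta_k+t_{k+1}^M$. Fix $\theta\in(0,1)$ with $q':=q\theta^{-M}<1$, and put $\eta_1:=(1-\theta)^2/C_1$. The sequence $\{\Delta_k\}$ is nonincreasing, so $t_k^M\le4C_1\eta_0$. Choose $\eta_0\le\eta_1$ so small that this forces $t_k^{M-2}\le(1-q')\eta_1$.

Suppose that $t_k>0$ and $\Delta_k\le\eta_1t_k^2$, as is the case for $k=1$. The first inequality in \eqref{three} gives $t_{k+1}\ge\theta t_k$. Hence
\[
\frac{\Delta_{k+1}}{t_{k+1}^j}\le q'\,\frac{\Delta_k}{t_k^j}+t_{k+1}^{M-j}\qquad\text{for }j=2\text{ and }j=M .
\]
The case $j=2$ shows that the supposition passes to $k+1$, so it holds for all $k$. The case $j=M$ then shows that $\Delta_k\le C_2t_k^M$ for some $C_2$ and all $k$.

Let $l$ be an index with $t_l<t_1/2$, and let $k<l$ be the last index with $t_k>2t_l$. Then $t_k\le t_{k+1}/\theta\le2t_l/\theta$. By the Cauchy--Schwarz inequality,
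\[
t_l^2\le(t_k-t_l)^2\le C_1(l-k)\Delta_k\le C_1C_2\,l\,(2t_l/\theta)^M .
\]
This is the required bound for $t_l$. For the other indices, $t_l\ge t_1/2$.
\end{proof}

\begin{theorem}\label{main}
Let $1<p<\infty$, $n\ge2$, $\lambda,\beta,\sigma_0,\tau_0>0$ and $\rho\in(0,1)$ be given, and let $\alpha$ be as in one of the following cases.\\
(a) $p$ is an integer, and $\alpha=(4\lfloor p/2\rfloor^{n-1}-2)^{-1}$. In particular, $\alpha=1/2$ for $p=2$.\\
(b) $p=3$, $n\ge4$, and $\alpha=(2^{\lfloor\sqrt n\rfloor}-2)^{-1}$.\\
(c) $p$ is not an integer, and $\alpha>0$ is arbitrary.\\
Then there are $m$, $A\in\R^{m\times n}$ and $b\in\R^m$ such that $f$ is coercive and has a unique global minimizer $\bar x$, and no entry of $\bar x$ or $A\bar x-b$ is zero. Every run of Algorithm PMM converges to $\bar x$ and satisfies, for some $C$ and all $k\ge1$,
\[
f(x^k)-f(\bar x)\ge k^{-1-2\alpha}/C,\qquad\|x^k-\bar x\|\ge k^{-\alpha}/C .
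\]
In cases (a) and (b), one can take $m\le\binom{n+p}p$.
\end{theorem}
\begin{proof}
By Lemma \ref{seeds}, there is a seed to which Lemma \ref{realize} applies and whose order $M$ satisfies $1/(M-2)\le\alpha$. Indeed, take $l=\lfloor p/2\rfloor$ in case (a), the cubic seed in case (b), and a large $l$ in case (c). Apply Lemma \ref{realize} with $\eta$ small enough for Steps 1 and 3 below. These requirements depend only on $h$, $\lambda$ and $n$. Since $\phi\asymp G$, the point $\bar v$ is a corank-one zero of $\phi$ of order $M$.

\emph{Step 1: a homogeneous function.} For $(x,y)\in\R^n\times\R$, put
\[
\mathcal N(x,y):=\Big(\sum_j\mu_j|y+\ip{\omega^j}{x}|^p\Big)^{1/p},\qquad F(x,y):=\mathcal N(x,y)-ay-\gamma\|x\| .
\]
We claim that $F\ge0$, with equality only on the ray spanned by $(\bar v,1)$. If $y>0$ and $\|x\|\le2y$, this follows from $F(x,y)=y\phi(x/y)$. It is clear if $x=0$ and $y\le0$. By homogeneity, it remains to consider $x\in\Sp$ and $y<1/2$. For small $\eta$,
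\[
F(x,1)=\phi(x)\le\eta<\tfrac12\big(h(2)-a-2\gamma-\eta\big)\le\tfrac12\phi(2x)=F(x,\tfrac12).
\]
As $F(x,\cdot)$ is convex, $F(x,y)\ge F(x,\frac12)>0$ for $y<1/2$. This proves the claim. Applied to $\pm(x,y)$, it gives $\mathcal N(x,y)\ge a|y|+\gamma\|x\|$. So $\mathcal N$ is a norm, and it is strictly convex because $1<p<\infty$.

\emph{Step 2: a family of instances.} Put $\Lambda:=\lambda\sqrt n/a$ and
\[
\mathcal C:=\Big\{c\in\R^n:\ \|c\|=\Lambda,\ \|c/\Lambda-\bar v\|\le\frac1{4\sqrt n}\Big\}.
\]
Given $c\in\mathcal C$, choose orthonormal coordinates in which $c=(\lambda/a)\one$. In these coordinates, every vector within distance $1/(2\sqrt n)$ of $\bar v$ has positive entries. Let the $j$th row of $A$ be $\mu_j^{1/p}(\omega^j-c)^\top$, and let $b_j:=-\mu_j^{1/p}$. Then $\|Ax-b\|_p=\mathcal N(x,1-\ip cx)$, so
\begin{equation}\label{inst}
f(x)=a+F(x,1-\ip cx)+\lambda\big(\|x\|_1-\ip\one x\big).
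\end{equation}
Note that $\ip c{\bar v}>0$. By Step 1, $\min f=a$, and the only minimizer is $\bar x:=\bar v/(1+\ip c{\bar v})$. The entries of $\bar x$ and $A\bar x-b$ are positive. Moreover $f_\infty(x)\ge F(x,-\ip cx)>0$ for $x\ne0$, so $f$ is coercive. Distinct points of the hyperplane $y=1-\ip cx$ are linearly independent, so $g$ is strictly convex.

\emph{Step 3: prescribing the initial direction.} Let $w\in\Sp$ with $\|w-\bar v\|\le1/(8\sqrt n)$. We show that, for some $c\in\mathcal C$, the minimizer $\hat x$ of $g$ is a positive multiple of $w$.

Suppose that $x$ has positive entries, $y:=1-\ip cx>0$, and $\xi:=x/y\in\B$. Then
\[
\nabla g(x)=\nabla H(\xi)-\big(H(\xi)-\ip{\nabla H(\xi)}{\xi}-a\big)c .
\]
Accordingly, define
\[
c(\xi):=\frac{\nabla H(\xi)}{H(\xi)-\ip{\nabla H(\xi)}{\xi}-a},\qquad
\chi(s):=\frac{h'(s)}{h(s)-sh'(s)-a}.
\]
The denominator of $\chi$ decreases strictly on $[0,1]$ and vanishes at $s=1$. So $\chi$ increases from $0$ to $\infty$ on $[0,1)$. Fix $0<s_1<s_2<1$ with $\chi(s_1)<\Lambda<\chi(s_2)$. As $\eta\to0$, the vector $c(sw)$ tends to $\chi(s)w$, uniformly in $s\in[s_1,s_2]$ and $w\in\Sp$. For small $\eta$, the intermediate value theorem therefore gives $s\in[s_1,s_2]$ such that $c:=c(sw)$ satisfies $\|c\|=\Lambda$ and $\|c/\Lambda-w\|\le1/(8\sqrt n)$. Then $c\in\mathcal C$, and $\nabla g$ vanishes at $\hat x:=sw/(1+s\ip cw)$.

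\emph{Step 4: estimates near the minimizer.} The constants in this step do not depend on $c\in\mathcal C$. Write $\Delta:=f(x)-a$, $y:=1-\ip cx$, $\xi:=x/y$ and $v:=x/\|x\|$. We have $F(x,y)\le\Delta$ by \eqref{inst}, and $\|(x,y)\|\ge(1+\Lambda^2)^{-1/2}$. So if $\Delta$ is small, Step 1 and compactness show that $y>0$ and that $\xi$ is close to $\bar v$. Then $x$ has positive entries, $y=1/(1+\ip c\xi)\asymp1$, and
\[
\Delta=y\,\phi(\xi),\qquad\nabla f(x)=(I+c\xi^\top)\nabla\phi(\xi)-\phi(\xi)c .
\]
Since $\det(I+c\xi^\top)=1+\ip c\xi\ge1$, we get $\|\nabla\phi(\xi)\|\le C(\|\nabla f(x)\|+\Delta)$. Also $v=\xi/\|\xi\|$, so $\|v-\bar v\|\le2\|\xi-\bar v\|$, and \eqref{G} gives $\|\xi-\bar v\|\le\|v-\bar v\|+C\Delta^{1/2}$. Insert these bounds into \eqref{normal} and absorb the higher powers of $\Delta$. We obtain $\Delta_*>0$ such that $\Delta\le\Delta_*$ implies
\begin{equation}\label{local}
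\begin{gathered}
\|x\|\ge1/C,\qquad\|v-\bar v\|^M\le C\Delta,\\
\Delta\le C\big(\|\nabla f(x)\|^2+\|v-\bar v\|^M\big),\qquad\Delta^{1-1/M}\le C\|\nabla f(x)\| .
\end{gathered}
\end{equation}

\emph{Step 5: entering the valley.} For $\varsigma\in(0,1]$, the runs for the data $(A,\varsigma b)$ with parameters $(\sigma_0,\tau_0)$ are exactly $\varsigma$ times the runs for $(A,b)$ with parameters $(\varsigma\sigma_0,\varsigma\tau_0)$, and the objective is multiplied by $\varsigma$. It is therefore enough to treat the latter runs, for one choice of $c$ and $\varsigma$.

Put $\Delta_k:=f(x^k)-a$ and $t_k:=\|v^k-\bar v\|$. The constant $\kappa$ is bounded uniformly in $c$ and $\varsigma$. If $\Delta_1\le\Delta_*$, then \eqref{des3} and \eqref{local} give \eqref{three}, with $C_1$ independent of $c$ and $\varsigma$. Let $\eta_0$ be the corresponding constant of Lemma \ref{trap}.

The kernel of $\nabla^2\phi(\bar v)$ is tangent to $\Sp$. So there are points $w\in\Sp\setminus\{\bar v\}$ for which both $\|w-\bar v\|$ and $\phi(w)/\|w-\bar v\|^2$ are as small as we wish. For such $w$, take $c$ from Step 3, and let $\varsigma\to0$. Step 1 of the algorithm gives $g(x^0)\le g(\hat x)+O(\varsigma)$. Hence $x^0\to\hat x$ and $v^0\to w$. The point $x^1$ stays in a bounded level set of $f$, so $e^0\to0$, uniformly over all runs.

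The point $x^*:=w/(1+\ip cw)$ satisfies $f(x^*)\le a+\phi(w)$ by \eqref{inst}. The subgradient inequality $g(x^*)\ge g(x^1)+\ip{\gamma v^0-e^0}{x^*-x^1}$ now gives
\[
\Delta_1+\tfrac\gamma2r_1\|v^1-w\|^2\le\phi(w)+o(1).
\]
Fix $\varsigma$ so that the right-hand side is at most $2\phi(w)$. If $w$ was chosen with $2\phi(w)\le\Delta_*$, then $r_1\ge1/C$ by \eqref{local}, and so $\|v^1-w\|\le C\phi(w)^{1/2}$, with $C$ independent of $w$. If, moreover, $\phi(w)/\|w-\bar v\|^2$ is small enough, then
\[
t_1\ge\tfrac12\|w-\bar v\|>0,\qquad\Delta_1\le2\phi(w)\le\eta_0t_1^2 .
\]

Lemma \ref{trap} yields $t_k\ge k^{-1/(M-2)}/C$. The two lower bounds follow from $\Delta_k\ge t_k^M/C_1$ and $\|x^k-\bar x\|\ge\frac12\|\bar x\|t_k$. Finally, $\nabla f(x^k)\to0$ by \eqref{des3}. The last inequality in \eqref{local} gives $\Delta_k\to0$, and hence $x^k\to\bar x$.
\end{proof}

Theorems \ref{finite}, \ref{rates} and \ref{main} together prove the table in Section \ref{intro}.

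\begin{remark}
The vanishing proximal weights are not the cause of the slow convergence. The proof uses \eqref{basic} and $\sigma_k\le\sigma_0$, but not $\sigma_k\to0$. So Theorem \ref{main} also holds for $\rho=1$. It holds as well for the plain difference-of-convex algorithm started at the minimizer of $g$, for which $e^k=0$.
\end{remark}

\begin{remark}
For $\beta\le1$, the instances can be made underdetermined. Append one measurement and any number of unknowns $x'$, and use
\[
\tilde A:=\begin{pmatrix}A&0\\0&\one^\top\end{pmatrix},\qquad\tilde b:=\begin{pmatrix}b\\0\end{pmatrix}.
\]
The new objective is coercive, its only minimizer is $(\bar x,0)$, and its convex part satisfies $\tilde g(x,x')\ge g(x)+\lambda\|x'\|_1$. The initial point has $x'=0$. If the $k$th iterate has $x'=0$, then \eqref{basic} shows that the next one satisfies $\lambda\|x'\|_1\le\|e^k\|\,\|x'\|$. For small $\varsigma$ we have $\|e^k\|<\lambda$ for all $k$, so $x'$ remains zero. The first block then satisfies \eqref{basic} with a larger $\kappa$, and the proof above applies. In this version, $n$ is the number of nonzero entries of the solution.
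\end{remark}

\section{Conclusions}\label{con}

On coercive instances, the convergence statement for the outer iteration in \cite{DZLX} can be improved to finite termination for $p=1,\infty$, and to the sharp rate $O(k^{-2})$ in the objective values for $p=2$. For no other $p$ can the rate $O(k^{-1})$ be improved by a power of $k$ that is independent of the problem size. For integers $p\ge4$, the best exponent satisfies $\log(1/\alpha(p,n))=\Theta(n\log p)$.

Three points are not settled here. For $p=3$, we only show that $\log(1/\alpha(3,n))$ lies between constant multiples of $\sqrt n$ and of $n$. For non-integer $p$, we do not bound the number of measurements needed to reach a given exponent. When $1<p<\infty$ and $f(\bar x)=f(0)$, we prove that the iterates converge, but give a rate only for the objective values. Our bounds concern the worst case: the slow instances are degenerate by design and say nothing about random data.

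\end{document}
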